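\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{S}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\TV}[1]{\Vert #1\Vert_{\mathrm{TV}}}
\newcommand{\dham}{d_{\mathrm{Ham}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}

\title{A Necessary and Sufficient Metric Condition\\
for the Concentration of\\ Uniformly Mixing Hidden Markov Measures}
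\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the metrics on $\X^n$ in which all uniformly mixing hidden
Markov measures concentrate. An $L$-cube is the set obtained from two
sequences by cutting them into intervals of length at most $L$ and choosing
between them on each interval. If the $\eta$-mixing matrix of the hidden chain
has $\ell_\infty$ norm at most an integer $H$, then in every measurable metric
the concentration function is at most twice that of the worst $8H$-cube, up to
an absolute constant in the radius. Cubes are themselves hidden Markov, so the
resulting condition on the metric is also necessary. The comparison extends to
all moments and to non-metric enlargements. For chains with contraction
coefficient $\theta<1/2$, $1$-cubes suffice, with a constant depending on
$\theta$, and the value $1/2$ is sharp. The comparison fails for general
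$\eta$-mixing measures, even $1$-dependent ones.
\end{abstract}

\section{Introduction}
\subsection{Background}
A concentration inequality on a product space $\X^n$ involves a measure and a
notion of distance. For product measures many distances have been treated,
among them the weighted Hamming metrics~\cite{mcd}, Talagrand's non-metric
enlargements~\cite{tal}, and metrics defined by coverings of the index
set~\cite{ss}. For dependent variables the theory has been extended one kind of
distance at a time. Marton~\cite{marton} treated the Hamming metric for
contracting Markov chains, and Samson~\cite{samson} treated convex
$\ell_2$-Lipschitz functions. Later work covered more general mixing
processes~\cite{kr}, sums of coordinate metrics~\cite{dgw,krag}, constants
proportional to the mixing time~\cite{paulin}, geometrically ergodic
chains~\cite{dg} and finitary codings~\cite{cgt}.

Kontorovich~\cite{kont} proposed to separate the two ingredients. He placed
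one condition on the measure, $\eta$-mixing, which bounds the norm
$\nrm{\Delta_n}_\infty$ of a matrix of mixing coefficients. He placed another
on the metric, $\Psi$-dominance. Together they give
\begin{equation}\label{eq:kont}
\P\{|f-\E f|>t\}\le 2\exp\Big(-\frac{t^2}{2n\nrm{\Delta_n}_\infty^2}\Big)
\end{equation}
for $1$-Lipschitz $f$. On a discrete alphabet, however, a $\Psi$-dominated
metric is bounded by the Hamming metric (Remark~\ref{rem:psi}). This leaves
open the question of which metrics make mixing measures concentrate.

In this paper we answer that question for hidden Markov measures, which
include Markov chains. Let $\calM_H$ be the class of those whose hidden chain
has $\nrm{\Delta_n}_\infty\le H$, where $H$ is an integer and the coefficients
are suprema over all pairs of states. Write $\alpha_Q$ for the concentration
function of $Q$, and $\alpha_L^*$ for the supremum of the concentration
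functions of the uniform measures on $L$-cubes. Our main result,
Theorem~\ref{thm:main}, implies that for \emph{every} measurable metric on
$\X^n$ and every $t>0$,
\begin{equation}\label{eq:intro}
\alpha^*_H(t)\;\le\;\sup_{Q\in\calM_H}\alpha_Q(t)\;\le\;2\alpha^*_{8H}(t/C),
\end{equation}
where $C$ is an absolute constant. The metric need not be related to the
product structure, the tails need not be Gaussian, and the transition kernels
may be degenerate. Likewise, for every bounded $f$, every $Q\in\calM_H$ and
every $p\ge1$,
\begin{equation}\label{eq:intromom}
\nrm{f-\E_Qf}_{L_p(Q)}\le C\sup_U\nrm{f-\E_Uf}_{L_p(U)},
\end{equation}
where $U$ ranges over the uniform measures on $8H$-cubes. A distribution-free
concentration inequality for independent blocks therefore needs no separate
proof for these chains.

Comparison with independent blocks is an old idea, due to Bernstein. In its
usual form~\cite{yu} one discards gaps between the blocks and pays a total
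variation error. The gaps must then grow logarithmically with $n$ and with the
inverse tail probability, and their contribution has to be bounded separately.
Regeneration~\cite{adamczak} gives blocks of unbounded length. In
\eqref{eq:intro} and \eqref{eq:intromom} nothing is discarded and the block
length depends only on $H$.

The closest earlier tool is the factorization of entropy between even and odd
sites, proved by Caputo and Parisi~\cite{cp} for spin systems with strong
spatial mixing. Combined with Herbst's argument, it transfers Gaussian bounds
from conditional product measures. That factorization is false for general
contracting chains (Remark~\ref{rem:absorb}). We replace it by a coupling that
gives the even and the odd coordinates separately prescribed laws
(Theorem~\ref{thm:glue}). It is built sequentially, like Marton's
coupling~\cite{marton}, and its conclusion is a form of reverse
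hypercontractivity~\cite{mos} in which a few coordinates may be altered.

\subsection{Paper outline}
Section~\ref{sec:not} collects notation and standard facts. We construct the
coupling in \S\ref{sec:glue}, and use it in \S\ref{sec:mix} to reduce the
moments of a function of a chain to moments under independent blocks. The
metric condition is defined in \S\ref{sec:cube} and the main result is proved
in \S\ref{sec:main}. Applications follow in \S\ref{sec:app} and open questions
in \S\ref{sec:disc}. The Appendix shows that the threshold $1/2$ is sharp and
that the Markov structure cannot be dropped.

\section{Notation and technicalities}\label{sec:not}
All state spaces are standard Borel and all kernels are Borel. A \emph{metric}
on $\X^n$ is any pseudometric that is a Borel function on $\X^n\times\X^n$.
Sets and functions are assumed universally measurable, as the fattenings of
Borel sets are. On standard Borel spaces, densities, conditional laws and
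maximal couplings can be chosen to depend measurably on parameters, and we
always choose them so.

We write $\dham$ for the unnormalized Hamming metric, $\calL(X)$ for the law
of $X$, and $\osc g=\sup g-\inf g$. For probability measures,
$\TV{\nu-\mu}$ is half the total mass of $|\nu-\mu|$, $D(\nu\|\mu)$ is the
relative entropy, and
\[
h^2(\nu,\mu)=\int\big(\sqrt{d\nu}-\sqrt{d\mu}\big)^2,\qquad
\chi^2(\nu\|\mu)=\int\Big(\frac{d\nu}{d\mu}-1\Big)^2d\mu .
\]
Recall that $h$ is a metric, that $h^2$ and $D$ are jointly convex, and that
$h^2\le D\le\chi^2$. For every event $G$,
\begin{equation}\label{eq:event}
D(\nu\|\mu)\ge \nu(G)\log\frac1{\mu(G)}-\log2 .
\end{equation}
The \emph{contraction coefficient} of a kernel $K$ is
$\theta(K)=\sup_{x,x'}\TV{K(x,\cdot)-K(x',\cdot)}$. We use the following
theorem (see~\cite{dlm}): if $\Lambda$ is the total variation distance, $h^2$
or $\chi^2$, then
\begin{equation}\label{eq:contr}
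\Lambda(\nu K,\mu K)\le\theta(K)\,\Lambda(\nu,\mu).
\end{equation}

For a metric $\rho$, put $A_t=\{x:\rho(x,A)\le t\}$. The \emph{concentration
function} of $Q$ is
\[
\alpha_Q(t)=\sup\{1-Q(A_t): A\text{ Borel},\ Q(A)\ge\tfrac12\}.
\]
A sequence $(\X^n,\rho_n,Q_n)$ of spaces of finite diameter is a \emph{normal
L\'evy family} if there are $c_1,c_2>0$ with
$\alpha_{Q_n}(t)\le c_1\exp(-c_2nt^2)$ for all $n$ and $t>0$. Finally, a
standard exponential variable $\zeta$ satisfies $\nrm{\zeta}_p\le p$ for
$p\ge1$.

\section{Concentration via gluing}\label{sec:glue}
We want to perturb a chain so that its even coordinates follow one prescribed
law and its odd coordinates follow another. At each step we steer the
transition towards the law required for that parity. This disturbs the next
coordinate, which has the other parity. Undoing the disturbance costs about
$\theta/(1-\theta)$ times as much as creating it, so the corrections are
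summable when $\theta<1/2$. Only small changes of density can be produced by
steering. The rest is paid for by overwriting coordinates.

\subsection{Steering one transition}
\begin{lem}\label{lem:steer}
Let $K$ be a kernel with $\theta(K)\le\theta\le1/2$, and let
$0<\delta\le1/16$. Let $\xi,\tilde\xi$ be probability measures on its source
and $\nu$ one on its target. Put
\[
\tau=\TV{\xi-\tilde\xi},\qquad \beta=h^2(\tilde\xi K,\nu).
\]
There is a Markov kernel $K'(x,dy)=(1+v(x,y))K(x,dy)$ with $|v|\le4\delta$
such that
\begin{align}
\iint v(x,y)^2K(x,dy)\,\xi(dx)&\le
\frac{4(1+\delta)\beta+\delta^2\tau/2}{1-\theta},\label{eq:cost}\\
\TV{\xi K'-\nu}&\le\big(\tfrac12+\delta\big)\tau+\frac{6\beta}{\delta}.
\label{eq:miss}
\end{align}
\end{lem}

\begin{proof}
Let $\pi=\xi K$ and $\tilde\pi=\tilde\xi K$. By \eqref{eq:contr},
$|\pi-\tilde\pi|$ has total mass at most $\tau$.

We first isolate the part of $\nu$ that can be reached by steering. Let $r,s$
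be the densities of $\nu,\tilde\pi$ with respect to $\nu+\tilde\pi$, and put
\[
G=\{|r-s|\le\delta s\},\qquad g_0=(r/s-1)\ind_G,\qquad g=g_0-\pi(g_0).
\]
Then $|g_0|\le\delta$ and $\osc g\le2\delta$. On $G$ we have
$(r-s)^2/s\le4(1+\delta)(\sqrt r-\sqrt s)^2$, so
\begin{equation}\label{eq:g2}
\pi(g^2)\le\pi(g_0^2)\le\tilde\pi(g_0^2)+\delta^2\tau/2
\le4(1+\delta)\beta+\delta^2\tau/2 .
\end{equation}
Off $G$ we have $r+s\le3|r-s|/\delta$, and hence
\[
(\sqrt r-\sqrt s)^2\ge\frac{(r-s)^2}{2(r+s)}\ge\frac\delta6|r-s| .
\]
So the signed measure $\sigma=(1+g_0)\tilde\pi-\nu$ has total variation mass
at most $6\beta/\delta$. Its integral is $\tilde\pi(g_0)$, whence
$|\pi(g_0)|\le6\beta/\delta+\delta\tau$. The identity
\[
(1+g)\pi-\nu=(1+g_0)(\pi-\tilde\pi)+\sigma-\pi(g_0)\pi
\]
now bounds $\TV{(1+g)\pi-\nu}$ by the right side of \eqref{eq:miss}.

It remains to find $K'$ with $\xi K'=(1+g)\pi$. Let $K^*$ be the reverse
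kernel, defined by $\xi(dx)K(x,dy)=\pi(dy)K^*(y,dx)$. The operator $T=K^*K$ on
bounded functions preserves $\pi$-means, and it multiplies oscillations by at
most $\theta$. Since $\pi(g)=0$, the series $\phi=\sum_{k\ge0}T^kg$ converges
uniformly, and
\[
\pi(\phi)=0,\qquad\osc\phi\le4\delta,\qquad\phi-T\phi=g .
\]
Put $\psi=K\phi$ and $v(x,y)=\phi(y)-\psi(x)$. Then $|v|\le4\delta$, $K'$ is a
Markov kernel, and $\xi K'=(1+\phi-T\phi)\pi=(1+g)\pi$. This proves
\eqref{eq:miss}.

Apply \eqref{eq:contr} for $\chi^2$ to the measures $(1+\psi)\xi$ and $\xi$.
It gives $\pi((K^*\psi)^2)\le\theta\,\xi(\psi^2)$. Since
$\xi(\psi^2)=\pi(\phi\,K^*\psi)$, the Cauchy--Schwarz inequality yields
$\xi(\psi^2)\le\theta\,\pi(\phi^2)$. The left side $a$ of \eqref{eq:cost}
equals $\pi(\phi^2)-\xi(\psi^2)=\pi(\phi g)$. Therefore
\[
(1-\theta)\pi(\phi^2)\le a\le\pi(\phi^2)^{1/2}\pi(g^2)^{1/2},
\]
and $a\le\pi(g^2)/(1-\theta)$. Now use \eqref{eq:g2}.
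\end{proof}

\subsection{Gluing the even and odd coordinates}
For a sequence $z=(z_1,\dots,z_m)$, let $z^{(0)}$ and $z^{(1)}$ be its
subsequences of even and of odd index. Let $\mu$ be the law of a Markov chain
$Z_1,\dots,Z_m$, with kernel $K_i$ from time $i-1$ to time $i$, and let
$\mu^{(j)}=\calL(Z^{(j)})$. All sequences take a fixed dummy value at times
$i\le0$. Thus $K_1$ is the initial law and $K_0$ is trivial. For $\theta<1/2$
we put, here and below,
\[
\kappa=2^{14}(1-2\theta)^{-3}.
\]

\begin{thm}\label{thm:glue}
Suppose $\theta(K_i)\le\theta<1/2$ for all $i$. Let $\nu^{(0)},\nu^{(1)}$ be
laws for the even and the odd coordinates such that
\[
\calD=D(\nu^{(0)}\|\mu^{(0)})+D(\nu^{(1)}\|\mu^{(1)})<\infty .
\]
There are random sequences $Y,W$ on one probability space with
$\calL(Y^{(j)})=\nu^{(j)}$ for $j=0,1$, and
\[
\E\,\dham(Y,W)\le\kappa\calD,\qquad D(\calL(W)\|\mu)\le\kappa\calD .
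\]
\end{thm}

\begin{proof}
Put $\gamma=1-2\theta$ and $\delta=\gamma/16$. We construct the pairs
$(Y_i,W_i)$ in order. Let
\[
\calF_i=\sigma(Y_k,W_k:k\le i),\qquad
\calG_i=\sigma(Y_{i-2},Y_{i-4},\dots)\subset\calF_{i-2}.
\]
Let $\nu_i$ be the conditional law of coordinate $i$ under
$\nu^{(i\bmod2)}$, given that the earlier coordinates of that parity are
$Y_{i-2},Y_{i-4},\dots$ Let $\mu_i=(K_{i-1}K_i)(Y_{i-2},\cdot)$ be the
corresponding conditional law for $\mu$.

\emph{Construction.} At step $i$ we choose a $\calG_i$-measurable kernel
$K'_i$, and given $\calF_{i-1}$ we draw $W_i$ from $K_i'(W_{i-1},\cdot)$.
Start with $K_0'=K_0$. To choose $K_i'$, let $B_i=\{W_{i-2}=Y_{i-2}\}$ and
\begin{align*}
\xi_i&=\calL(W_{i-1}\mid\calG_i)=\E[K'_{i-1}(W_{i-2},\cdot)\mid\calG_i],\\
\tilde\xi_i&=\E[\ind_{B_i}K'_{i-1}(W_{i-2},\cdot)
+\ind_{B_i^c}K_{i-1}(Y_{i-2},\cdot)\mid\calG_i].
\end{align*}
Let $K_i'=(1+v_i)K_i$ be given by Lemma~\ref{lem:steer} for
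$(K_i,\xi_i,\tilde\xi_i,\nu_i)$, and let $\tau_i,\beta_i$ be the quantities in
that lemma. Then $\calL(W_i\mid\calG_i)=\xi_iK_i'$. Draw $Y_i$ from $W_i$
using a $\calG_i$-measurable maximal coupling of $\xi_iK'_i$ and $\nu_i$. This
gives
\[
\calL(Y_i\mid\calG_i)=\nu_i,\qquad
\P\{Y_i\ne W_i\mid\calG_i\}=\TV{\xi_iK_i'-\nu_i}.
\]
In particular $Y^{(j)}$ has law $\nu^{(j)}$, and the chain rule gives
$\sum_i\E D(\nu_i\|\mu_i)=\calD$.

\emph{Estimates.} Put $a_i=\int v_i(W_{i-1},y)^2K_i(W_{i-1},dy)$, with
$a_0=0$. Consider the finite sums
\[
\mathsf A=\sum_i\E a_i,\qquad \mathsf B=\sum_i\E\beta_i,\qquad
\mathsf M=\sum_i\P\{Y_i\ne W_i\}.
\]
Since $\tau_i\le\P(B_i^c\mid\calG_i)$, we have $\sum_i\E\tau_i\le\mathsf M$.
Summing \eqref{eq:miss} gives
$\mathsf M\le(\frac12+\delta)\mathsf M+6\mathsf B/\delta$. From this and
\eqref{eq:cost},
\begin{equation}\label{eq:MA}
\mathsf M\le\frac{16}{\delta}\mathsf B,\qquad
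\mathsf A\le\frac{4(1+3\delta)}{1-\theta}\mathsf B .
\end{equation}
For $|v|\le4\delta$ we have $(\sqrt{1+v}-1)^2\le v^2/(4(1-4\delta))$. Since
$Y_{i-2}$ is $\calG_i$-measurable, \eqref{eq:contr} and convexity give
\[
h^2(\tilde\xi_iK_i,\mu_i)\le
\theta\,h^2\big(\tilde\xi_i,K_{i-1}(Y_{i-2},\cdot)\big)
\le\frac{\theta\,\E[a_{i-1}\mid\calG_i]}{4(1-4\delta)} .
\]
The triangle inequality for $h$ and the bound $h^2\le D$ give
\[
\beta_i\le(1+\delta)h^2(\tilde\xi_iK_i,\mu_i)+\frac2\delta D(\nu_i\|\mu_i).
\]
Take expectations, sum over $i$ and insert \eqref{eq:MA}:
\[
\mathsf B\le\frac{\theta}{1-\theta}\cdot
\frac{(1+\delta)(1+3\delta)}{1-4\delta}\,\mathsf B+\frac{2\calD}{\delta}.
\]
The coefficient of $\mathsf B$ on the right is at most
$(1-\gamma)/(1-8\delta)\le1-\gamma/2$. Hence $\mathsf B\le64\calD/\gamma^2$.
By \eqref{eq:MA}, both $\mathsf M$ and $\mathsf A$ are at most $\kappa\calD$.
Finally, the chain rule, convexity and $D\le\chi^2$ give
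\[
D(\calL(W)\|\mu)\le
\sum_i\E D\big(K_i'(W_{i-1},\cdot)\,\|\,K_i(W_{i-1},\cdot)\big)\le\mathsf A .
\qedhere
\]
\end{proof}

\section{$\eta$-mixing chains}\label{sec:mix}
\subsection{Definition}\label{sec:mixdef}
Let $X_1,\dots,X_n$ be a Markov chain, not necessarily homogeneous or
stationary. For $i<j$, let $\bar\eta_{ij}$ be the contraction coefficient of
its kernel from time $i$ to time $j$. These are the $\eta$-mixing coefficients
of~\cite{kont}, with the essential supremum replaced by a supremum over all
pairs of states. The matrix $\Delta_n$ is upper triangular, with unit diagonal
and entries $\bar\eta_{ij}$, so
\[
\nrm{\Delta_n}_\infty=\max_i\Big(1+\sum_{j>i}\bar\eta_{ij}\Big).
\]
Call the chain \emph{$(\ell,\theta)$-contracting} if
$\bar\eta_{i,i+\ell}\le\theta$ for all $i\le n-\ell$. Since $\bar\eta_{ij}$ is
nonincreasing in $j$, we have
$\ell\bar\eta_{i,i+\ell}\le\nrm{\Delta_n}_\infty$. Thus, for an integer $H$,
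\begin{equation}\label{eq:H}
\nrm{\Delta_n}_\infty\le H\quad\Longrightarrow\quad
\text{the chain is $(4H,\tfrac14)$-contracting.}
\end{equation}

A \emph{hidden Markov measure} on $\X^n$ is the law of
$(g_1(X_1),\dots,g_n(X_n))$, where $X$ is a chain on any state space and the
$g_i$ are Borel maps into $\X$. Random emissions are covered, since appending
them to the state does not change the $\bar\eta_{ij}$. We denote by $\calM_H$
the class of such measures that have a hidden chain with
$\nrm{\Delta_n}_\infty\le H$.

\subsection{Reduction to independent blocks}\label{sec:blocks}
Let $X$ be $(\ell,\theta)$-contracting and put $Z_k=X_{k\ell}$ for
$1\le k\le n/\ell$. For $j=0,1$, cut $\{1,\dots,n\}$ just after each time
$k\ell$ with $k\equiv j\pmod 2$. This gives a partition $\calI_j$ into
intervals of length at most $2\ell$. Given $Z^{(j)}$, the restrictions of $X$
to these intervals are independent, and the law of each depends on at most two
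entries of $Z^{(j)}$. If $\ell=1$, all the coordinates of $X$ are
conditionally independent.

For a bounded function $f$ and $k\ge1$, let $\omega_f(k)$ be the supremum of
$|f(x)-f(y)|$ over the pairs that differ on at most $k$ intervals of
$\calI_0$, or on at most $k$ intervals of $\calI_1$. Changing
$\lfloor p\rfloor$ intervals at a time shows that
\begin{equation}\label{eq:omega}
\omega_f(k)\le(1+2k/p)\,\omega_f(p),\qquad p\ge1 .
\end{equation}

\begin{thm}\label{thm:mom}
Let $X$ be $(\ell,\theta)$-contracting with $\theta<1/2$. For every bounded
$f=f(X)$ and every $p\ge1$,
\[
\nrm{f-\E f}_p\le18\sum_{j=0}^1\big\Vert f-\E[f\mid Z^{(j)}]\big\Vert_{10\kappa p}
+264\,\kappa\,\omega_f(p).
\]
\end{thm}

\begin{proof}
Fix versions of the conditional laws of the blocks, defined for all boundary
values. Let $F_j(z)$ be the integral of $f$ against their product when
$Z^{(j)}=z^{(j)}$. Changing one entry of $z$ changes at most two factors of
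this product. Coupling the unchanged factors identically gives
\begin{equation}\label{eq:F}
|F_j(z)-F_j(z')|\le\omega_f(2k)\qquad\text{if }\dham(z,z')\le k .
\end{equation}
Put $q=10\kappa p$ and $R=\nrm{F_0(Z)-F_1(Z)}_q$, and let $M$ be a median of
$F_1(Z)$.

Suppose $a\ge1$ and $\P\{F_0(Z)>M+u\}\ge e^{-a}$. Let $\nu^{(0)}$ be the law
of $Z^{(0)}$ conditioned on this event, and let $\nu^{(1)}$ be the law of
$Z^{(1)}$ conditioned on $\{F_1(Z)\le M\}$. Theorem~\ref{thm:glue} applies
with $\calD\le2a$. With probability at least $1/2$ we have
$\dham(Y,W)\le4\kappa a$, and then \eqref{eq:F} gives
\[
F_0(W)-F_1(W)>u-2\omega_f(8\kappa a).
\]
Since $D(\calL(W)\|\calL(Z))\le2\kappa a$, inequality \eqref{eq:event} shows
that the same event for $Z$ has probability at least
$\frac14e^{-4\kappa a}\ge e^{-5\kappa a}$. By Markov's inequality,
\[
u\le u(a):=2\omega_f(8\kappa a)+e^{a/(2p)}R .
\]

It follows that $\P\{F_0(Z)>M+u(a)\}\le e^{-a}$ for all $a\ge1$. So
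$(F_0(Z)-M)_+$ is stochastically dominated by $u(1+\zeta)$, with $\zeta$
standard exponential. By \eqref{eq:omega},
\[
\nrm{u(1+\zeta)}_p\le2(1+32\kappa)\omega_f(p)+e^{1/(2p)}2^{1/p}R
\le66\kappa\,\omega_f(p)+4R .
\]
The same argument for $-f$ bounds the negative part. Therefore
\[
\nrm{f-\E f}_p\le2\nrm{f-M}_p\le2\nrm{f-F_0(Z)}_q+16R+264\kappa\,\omega_f(p).
\]
It remains to note that $R\le\sum_j\nrm{f-F_j(Z)}_q$.
\end{proof}

\begin{rem}\label{rem:absorb}
The term $\omega_f(p)$ cannot be omitted. Consider the chain on $\{0,1\}$ that
starts at $1$, stays there with probability $\theta\in(0,1/2)$ at each step,
and is otherwise absorbed at $0$. The sum $f=\sum_iX_i$ has geometric tails up
to $n$, although either parity class determines it to within $1$. The same
chain has no even/odd factorization of entropy that is uniform in $n$. Indeed,
the entropy of $\ind_{\{X_n=1\}}$ is $n-1$ times the sum of its two averaged
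conditional entropies.
\end{rem}

\section{Cube concentration}\label{sec:cube}
We now define the condition on the metric. Take two sequences $x,y\in\X^n$ and
a partition of $\{1,\dots,n\}$ into intervals of length at most $L$. They span
an \emph{$L$-cube}: the finite set of sequences that agree, on each interval,
with $x$ or with $y$. We identify a cube with its uniform measure $U$, which
is sampled by tossing one fair coin per interval. Fixing some of the coins
gives a \emph{face}, which is again an $L$-cube. For a metric $\rho$, put
\[
\alpha_L^*(t)=\sup\{\alpha_U(t):U\text{ is an $L$-cube}\}.
\]
This quantity depends only on $\rho$ and $L$. A sequence of metrics $\rho_n$
on $\X^n$ is \emph{$L$-cube concentrated} if there are $c_1,c_2>0$ with
$\alpha^*_L(t)\le c_1\exp(-c_2nt^2)$ for all $n$ and $t>0$. It is \emph{cube
concentrated} if this holds for every $L$, with constants depending on $L$.

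\begin{rem}\label{rem:psi}
Let $\X$ be countable, with counting measure. Applying the definition of
$\Psi$-dominance~\cite[\S6]{kont} with $n=1$ to $\ind_{\{a\}}-\ind_{\{b\}}$
gives $\rho_1(a,b)\le1$. The consistency condition in that definition then
gives $\rho_n\le\dham$. By McDiarmid's inequality for the coins, the
normalized metrics $\rho_n/n$ are cube concentrated.
\end{rem}

Call a function $f$ \emph{$(\eps,L)$-tight} if for every $L$-cube $U$ and
every real $a$,
\[
\min\big(U\{f\le a\},\,U\{f>a+1\}\big)\le\eps .
\]
Since cubes are finite, $-f$ is then tight as well. The next lemma extends
control at the single level $\eps$ to all smaller probabilities. Its proof is
the stopping time argument of John and Nirenberg~\cite{jn}, in the median form
of~\cite{stromberg}. A related self-improvement of concentration appears
in~\cite{grs}.

\begin{lem}\label{lem:jn}
Let $f$ be $(\eps,L)$-tight, where $0<\eps\le1/4$, and put $p=\log(1/\eps)$.
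Let $\calI$ be a partition into intervals of length at most $L$.
\begin{itemize}
\item[(a)] If $x,y$ differ on at most $k$ intervals of $\calI$, then
$|f(x)-f(y)|\le1+2k/p$. In particular $f$ is bounded.
\item[(b)] If the blocks indexed by $\calI$ are independent under $P$, then
$\nrm{f-\E_Pf}_{L_q(P)}\le4+8q/p$ for all $q\ge1$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $k_0$ be the largest integer with $2^{-k_0}>\eps$. Then
$k_0\ge\max(1,p/2)$. If $x,y$ differ on at most $k_0$ intervals, each has mass
greater than $\eps$ in the cube they span, so $|f(x)-f(y)|\le1$. The general
case takes $\lceil k/k_0\rceil$ such steps.

(b) First consider a cube $U$, and suppose $U\{f\le a\}\le\eps$. Reveal the
coins one at a time. Stop as soon as the conditional probability of
$\{f\le a\}$ exceeds $\eps$. At that moment it is at most $2\eps$. We always
stop on the event $\{f\le a\}$, so the probability of stopping is at least
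$U\{f\le a\}/(2\eps)$. On a face where we stop, tightness gives
$\{f\le a+1\}$ probability at least $1-\eps$. Hence
\[
U\{f\le a\}\le\frac{2\eps}{1-\eps}\,U\{f\le a+1\}
\le\eps^{1/4}\,U\{f\le a+1\}.
\]
If $M$ is a $U$-median of $f$, tightness gives $U\{f\le M-2\}\le\eps$. By
iteration, $U\{f\le M-2-k\}\le\eps^{1+k/4}$ for integers $k\ge0$. Treating
$-f$ in the same way, we get
\[
U\{|f-M|\ge2+t\}\le2\eps^{3/4}e^{-pt/4}\le e^{-pt/4},\qquad t\ge0 .
\]
Thus $\nrm{f-M}_{L_q(U)}\le2+4q/p$.

Now let $V,V'$ be independent with law $P$. Exchange their blocks according to
independent fair coins. This preserves their joint law. Given the original
pair, each of the two new sequences is uniform on the cube that the pair
spans. So $\nrm{f(V)-f(V')}_q\le4+8q/p$, and Jensen's inequality finishes the
proof.
\end{proof}

\section{Main result: mixing chains concentrate as well as the worst cube}
\label{sec:main}
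\begin{thm}\label{thm:main}
Let $Q$ be a hidden Markov measure on $\X^n$ whose hidden chain is
$(\ell,\theta)$-contracting, with $\theta<1/2$. Put $L=1$ if $\ell=1$, and
$L=2\ell$ otherwise. Let $N=\lceil24000\kappa\rceil$, which depends only on
$\theta$.
\begin{itemize}
\item[(a)] Let $0<\eps\le1/4$ and
$E_0\subset E_1\subset\dots\subset E_N\subset\X^n$. Suppose that for every
$L$-cube $U$ and every $k<N$,
\[
U(E_k)>\eps\quad\Longrightarrow\quad U(E_{k+1})\ge1-\eps .
\]
Then $Q(E_0)>\eps$ implies $Q(E_N)\ge1-\eps$.
\item[(b)] For every metric on $\X^n$ and every $t>0$,
\[
\alpha_Q(2Nt)\le2\alpha_L^*(t).
\]
The factor $2$ on the right can be dropped if $\alpha^*_L(t)\le1/4$.
\item[(c)] For every bounded $f$ and every $p\ge1$,
\[
\nrm{f-\E_Qf}_{L_p(Q)}\le2N\sup_{U\ L\text{-cube}}\nrm{f-\E_Uf}_{L_p(U)} .
\]
\end{itemize}
\end{thm}

\begin{proof}
We first claim that every $(\eps,L)$-tight $f$, with $0<\eps\le1/4$, satisfies
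\begin{equation}\label{eq:tight}
\nrm{f-\E_Qf}_{L_{p_0}(Q)}\le4400\kappa,\qquad p_0=\log(1/\eps).
\end{equation}
A coordinatewise map sends the uniform measure on an $L$-cube to the uniform
measure on an $L$-cube. So $f$ pulls back to a tight function of the hidden
chain, and we may assume that $Q$ is itself Markov. Apply
Lemma~\ref{lem:jn}(b) to the conditional laws described in
\S\ref{sec:blocks}. It gives
\[
\big\Vert f-\E[f\mid Z^{(j)}]\big\Vert_{10\kappa p_0}\le4+80\kappa .
\]
Lemma~\ref{lem:jn}(a) gives $\omega_f(p_0)\le5$; when $\ell=1$, we count each
interval of $\calI_j$ as at most two sites. Theorem~\ref{thm:mom} now yields
\eqref{eq:tight}.

(a) Let $f(x)$ be the number of indices $k\in\{0,\dots,N\}$ with
$x\notin E_k$. Then $\{f\le k\}=E_k$ for $0\le k\le N$, so the hypothesis says
that $f$ is $(\eps,L)$-tight. By \eqref{eq:tight} and Markov's inequality,
\[
Q\{|f-\E_Qf|>12000\kappa\}\le e^{-p_0}=\eps .
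\]
The values $0$ and $N+1$ are more than $24000\kappa$ apart. So they cannot
both have probability greater than $\eps$.

(b) Since $\alpha_Q\le1/2$, it suffices to show that $\alpha_Q(2Nt)\le\eps$
whenever $0<\eps\le1/4$ and $\alpha_L^*(t)\le\eps$. Let $Q(A)\ge1/2$ and put
$E_k=A_{2kt}$. Given an $L$-cube $U$, let $B$ be the set of its points at
distance more than $(2k+1)t$ from $A$. If $U(B)\ge1/2$, then
$U(B_t)\ge1-\eps$. Since $B$ is finite, $B_t$ is disjoint from $E_k$, so
$U(E_k)\le\eps$. Otherwise the rest of the cube has measure at least $1/2$.
Its $t$-fattening lies in $E_{k+1}$, so $U(E_{k+1})\ge1-\eps$. Thus (a)
applies and gives $Q(A_{2Nt})\ge1-\eps$.

(c) Let $\sigma$ be the supremum. If $\sigma=0$ then $f$ is constant.
Otherwise $U\{|f-\E_Uf|>4\sigma\}\le4^{-p}$ for every $L$-cube, so
$f/(8\sigma)$ is $(4^{-p},L)$-tight. Apply \eqref{eq:tight}, noting that
$p_0=p\log4\ge p$ and $8\cdot4400\kappa\le2N$.
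\end{proof}

\begin{cor}\label{cor:iff}
Inequalities \eqref{eq:intro} and \eqref{eq:intromom} hold with an absolute
constant $C$. For a sequence of metrics $\rho_n$ on $\X^n$, each of finite
diameter, the following are equivalent:
\begin{itemize}
\item[(i)] $(\rho_n)$ is cube concentrated;
\item[(ii)] for every $H$ and every choice of $Q_n\in\calM_H$, the spaces
$(\X^n,\rho_n,Q_n)$ form a normal L\'evy family.
\end{itemize}
\end{cor}

\begin{proof}
The upper bounds follow from \eqref{eq:H} and Theorem~\ref{thm:main} with
$\theta=1/4$. They show that (i) implies (ii).

For the lower bound in \eqref{eq:intro}, take an $H$-cube and let $X_i$ be the
coin of the interval containing $i$. This is a two-state chain with
$\bar\eta_{ij}=0$ unless $i$ and $j$ lie in the same interval. So every
$H$-cube belongs to $\calM_H$.

Suppose (i) fails for some $L$. For each $k$ there are $n_k$, $t_k$ and an
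$L$-cube $U_k$ in $\X^{n_k}$ with $\alpha_{U_k}(t_k)>k\exp(-n_kt_k^2/k)$. Here
$t_k$ is at most the diameter of $\X^{n_k}$, which forces $n_k\to\infty$. Pass
to a subsequence with distinct $n_k$. Any family that contains these $U_k$
violates (ii).
\end{proof}

\section{Applications}\label{sec:app}
In this section $C$ and $c$ are absolute constants. A bound
$\nrm{f-\E f}_p\le\sigma\sqrt p$ for all $p\ge1$ implies
$\P\{|f-\E f|>t\}\le\exp(1-t^2/(e\sigma)^2)$, so we state moment bounds.

\subsection{Hamming and convex concentration}
Suppose that changing coordinate $i$ changes $f$ by at most $c_i$. On an
$L$-cube, the squared differences of the coins sum to at most $L\sum c_i^2$.
Suppose instead that $f$ is convex and $1$-Lipschitz on
$([0,1]^n,\nrm{\cdot}_2)$. On an $L$-cube it is then a convex
$\sqrt L$-Lipschitz function of the coins. The inequalities of
McDiarmid~\cite{mcd} and Talagrand~\cite{tal} for fair coins, inserted into
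\eqref{eq:intromom}, give respectively
\[
\nrm{f-\E f}_p\le C\Big(pH\sum_ic_i^2\Big)^{1/2}
\qquad\text{and}\qquad
\nrm{f-\E f}_p\le C\sqrt{pH}
\]
for $Q\in\calM_H$. These bounds are known~\cite{marton,samson,paulin}. They
show that for chains, the two kinds of inequality compared
in~\cite[\S8.4]{kont} are instances of one theorem, with the correct order
$\sqrt H$.

\subsection{Covering metrics}
Let $G_1,\dots,G_J$ be arbitrary subsets of $\{1,\dots,n\}$, and suppose that
\begin{equation}\label{eq:cover}
|f(x)-f(y)|\le w_j\quad\text{whenever $x$ and $y$ agree outside $G_j$.}
\end{equation}
Equivalently, $f$ is $1$-Lipschitz when distance is the least total weight of
sets $G_j$ covering the disagreements. Schneider and Solecki~\cite{ss} proved
that if every index lies in at least $k$ of the sets, then every product
measure satisfies $\P\{|f-\E f|\ge t\}\le2\exp(-ckt^2/\sum_jw_j^2)$.

\begin{cor}
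Let $Q$, $\theta$ and $L$ be as in Theorem~\ref{thm:main}. Suppose that every
interval of length at most $L$ is contained in at least $k\ge1$ of the sets
$G_j$. Then \eqref{eq:cover} implies, for all $p\ge1$,
\[
\nrm{f-\E_Qf}_{L_p(Q)}\le\frac{C}{(1-2\theta)^3}
\Big(\frac pk\sum_jw_j^2\Big)^{1/2}.
\]
\end{cor}

\begin{proof}
On an $L$-cube, replace $G_j$ by the set of coins whose intervals it contains.
Each coin lies in at least $k$ of these sets, and \eqref{eq:cover} still
holds. Apply the inequality of~\cite{ss} to the coins, and then
Theorem~\ref{thm:main}(c).
\end{proof}

In particular, a chain with one-step coefficient $\theta<1/2$ satisfies
McDiarmid's inequality after any regrouping of its coordinates, with a
constant depending only on $\theta$. The bound \eqref{eq:kont} does not give
this. For example, group a symmetric two-state chain with $0<\theta<1/2$ by
residues modulo $J$. As $n\to\infty$, all the $\eta$-mixing coefficients of
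the $J$ grouped variables tend to $1$.

\section{Discussion}\label{sec:disc}
For hidden Markov measures, Theorem~\ref{thm:main} achieves the separation
sought in~\cite{kont}. The measure enters only through a block length and a
contraction coefficient, and the metric enters only through fair coin tosses.
The comparison is with the worst cube, so it transfers distribution-free
bounds. For a bound that reflects the particular chain, one can apply an
inequality for independent variables to the conditional moments in
Theorem~\ref{thm:mom}.

Our absolute constants are very large, and we do not know the true rate at
which $N$ must grow as $\theta\uparrow1/2$. By Theorem~\ref{thm:nonmarkov},
cubes are not the right test measures for general $\eta$-mixing processes, and
we do not know what should replace them. It would also be interesting to have
a version of Theorem~\ref{thm:glue} for Markov random fields.

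\appendix
\section{Sharpness of the hypotheses}
Both examples have the same form. Given functions $s$ and $r\ge0$ on $\X^n$,
put
\begin{equation}\label{eq:rho}
f=\sqrt{1+|s|+r},\qquad
\rho_n(x,y)=n^{-1/2}\big(|f(x)-f(y)|+\ind_{\{x\ne y\}}\big).
\end{equation}
Here $r$ will count violated constraints. A cube can make $s$ fluctuate only
by violating many of them, whereas the dependent measure violates none.

\begin{lem}\label{lem:sqrt}
Let $\rho_n$ be given by \eqref{eq:rho}.
\begin{itemize}
\item[(a)] Suppose that under $U$ the pair $(s,r)$ has the law of
$(\sum s_j,\sum r_j)$, where $|s_j|\le1$ and $r_j\in\{0,1\}$. Suppose that the
pairs $(s_j,r_j)$ with $j$ even are independent, that the same holds for $j$
odd, and that $\sum\Var s_j\le B(1+\E r)$ with $B\ge1$. Then
$\alpha_U(t)\le c_1\exp(-c_2nt^2)$, where $c_1,c_2>0$ depend only on $B$.
\item[(b)] Suppose that along a subsequence $r=0$ $Q_n$-almost surely, and
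$s/\sqrt{J_n}$ converges in law to a nondegenerate normal variable, where
$J_n\to\infty$. Then $(\X^n,\rho_n,Q_n)$ is not a normal L\'evy family.
\end{itemize}
\end{lem}

\begin{proof}
(a) Put $b=1+|\E s|+\E r$. Apply Bernstein's inequality to the even and odd
parts of $s$ and of $r$. Outside an event of probability $8e^{-u}$,
\[
|f^2-b|\le8B(\sqrt{bu}+u).
\]
We have $|f-\sqrt b|\le\min(|f^2-b|/\sqrt b,\ |f^2-b|^{1/2})$. Using the first
bound when $u\le b$ and the second when $u>b$, we get
$|f-\sqrt b|\le16B\sqrt u$ outside that event. Taking $u=4$ shows that every
set of measure at least $1/2$ contains a point with $|f-\sqrt b|\le32B$. Hence
$\alpha_U\big(n^{-1/2}(1+32B+16B\sqrt u)\big)\le8e^{-u}$, which gives the
claim.

(b) The variable $f/J_n^{1/4}$ has a continuous limit law. Fattening the set
where $f$ is at most its median gives
$\alpha_{Q_n}(cJ_n^{1/4}n^{-1/2})\ge c$ along the subsequence, for some $c>0$
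and large $n$. A normal L\'evy bound would force the left side to tend to $0$.
\end{proof}

The first example uses the standard height function of a proper $3$-coloring.

\begin{thm}\label{thm:half}
There are $1$-cube concentrated metrics on $\mathbb Z_3^n$, and a stationary
Markov chain with contraction coefficient $1/2$ that is not a normal L\'evy
family in these metrics.
\end{thm}

\begin{proof}
Let $s_j\in\{-1,0,1\}$ be congruent to $x_{j+1}-x_j$, and let
$r_j=\ind_{\{x_j=x_{j+1}\}}$. Use \eqref{eq:rho} with $s=\sum_{j<n}s_j$ and
$r=\sum_{j<n}r_j$. Simple random walk on $\mathbb Z_3$ has contraction
coefficient $1/2$. It satisfies the hypothesis of Lemma~\ref{lem:sqrt}(b) with
$J_n=n-1$.

A $1$-cube is a product $\prod T_i$ with $|T_i|\le2$. Call the edge
$\{j,j+1\}$ bad if $T_j\cap T_{j+1}\ne\emptyset$. A bad edge has
$\E r_j\ge1/4$, so there are at most $4\E r$ of them. Suppose an interior site
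$i$ has $|T_i|=2$ and lies on no bad edge. Then both its neighbors are fixed
at the third color, so $x_i$ affects neither $s$ nor $r$. Fix all such
coordinates. At most $8\E r+2$ random coordinates remain, and so
$\sum\Var s_j\le16\E r+4$. Lemma~\ref{lem:sqrt}(a) applies with $B=16$.
\end{proof}

For a general process, $\bar\eta_{ij}$ is the largest total variation distance
between the laws of $(X_j,\dots,X_n)$ given two possible values of
$(X_1,\dots,X_i)$ that differ only in the last entry~\cite{kont}.

\begin{thm}\label{thm:nonmarkov}
Let $d\ge2$ and $\X=\mathbb Z_d\times\{-1,1\}$. There are cube concentrated
metrics $\rho_n$ and $1$-dependent measures $Q_n$ on $\X^n$, with
$\nrm{\Delta_n}_\infty\le1+1/(d-1)$, that do not form a normal L\'evy family.
\end{thm}

\begin{proof}
It suffices to treat $n=J^3$. For other $n$, take $s=r=0$ and a product
measure. Split the coordinates into $J$ segments of length $m=J^2$. For a word
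$(u,v)\in\X^m$, put
\[
\lambda(u,v)=u_1+\dots+u_m+\varphi(v)\in\mathbb Z_d,
\]
where $\varphi:\{-1,1\}^m\to\mathbb Z_d$ is chosen as follows.

Call a coin of a cube in $\X^m$ \emph{active} if it affects $v$. Let $k_0$ be
the least integer with $2^{k_0}>8dm\log(8d^2)$. We require that
\begin{equation}\label{eq:phi}
U\{\lambda=0\}\ge\frac1{2d}\quad
\text{for every cube $U$ in $\X^m$ with at least $k_0$ active coins.}
\end{equation}
By passing to faces, we need only consider cubes whose inactive coins are
fixed. If such a cube has $k$ active coins, its $2^k$ points have distinct
values of $v$. For a uniformly random $\varphi$, the events $\{\lambda=0\}$ at
these points are independent, each of probability $1/d$. By Chernoff's bound,
\eqref{eq:phi} fails for this cube with probability at most
$\exp(-2^k/(8d))$. There are at most $2^m(2d)^{2m}=(8d^2)^m$ cubes, so a
suitable $\varphi$ exists.

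Under $Q_n$, let the segments be independent and uniform on
$\{\lambda\ne0\}$. Whatever the other entries of a segment are, exactly $d-1$
values of $u_i$ are allowed. So a segment with any one site deleted is
uniformly distributed. Hence $Q_n$ is $1$-dependent, and $\bar\eta_{ij}=0$ for
$j\ge i+2$. Given a proper prefix of a segment, the rest of that segment is
uniform on a set of density $1-1/d$. Two such laws are within total variation
distance $1/(d-1)$. So $\bar\eta_{i,i+1}\le1/(d-1)$.

On the $j$th segment, let $r_j=\ind_{\{\lambda=0\}}$, and let $s_j$ be the
point of $[-1,1]$ nearest to $m^{-1/2}\sum_iv_i$. Use \eqref{eq:rho} with
$s=\sum s_j$ and $r=\sum r_j$. Under $Q_n$ we have $r=0$, and the $v_i$ are
independent fair signs. By the central limit theorem,
Lemma~\ref{lem:sqrt}(b) applies with $J_n=J$.

Finally, fix $L$ and let $U$ be an $L$-cube in $\X^n$. We may assume $m\ge L$,
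since finitely many values of $n$ affect only the constants. Distinct segments
of equal parity then share no coin. The projection of $U$ to each segment is a
cube. If it has fewer than $k_0$ active coins, then $\Var s_j\le k_0L^2/m$.
Otherwise \eqref{eq:phi} gives $\Var s_j\le1\le2d\,\E r_j$. Thus
\[
\sum_j\Var s_j\le\frac{k_0L^2}{J}+2d\,\E r .
\]
Since $k_0/J$ is bounded for fixed $d$, Lemma~\ref{lem:sqrt}(a) applies with
$B$ depending only on $d$ and $L$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{adamczak} R.~Adamczak. A tail inequality for suprema of unbounded
empirical processes with applications to Markov chains.
\emph{Electron. J. Probab.} 13 (2008).

\bibitem{cp} P.~Caputo and D.~Parisi. Block factorization of the relative
entropy via spatial mixing. \emph{Comm. Math. Phys.} 388 (2021).

\bibitem{cgt} J.-R.~Chazottes, S.~Gallo and D.~Takahashi. Finitary coding and
Gaussian concentration for random fields. arXiv:2602.14618.

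\bibitem{dg} J.~Dedecker and S.~Gou\"ezel. Subgaussian concentration
inequalities for geometrically ergodic Markov chains.
\emph{Electron. Commun. Probab.} 20 (2015).

\bibitem{dlm} P.~Del Moral, M.~Ledoux and L.~Miclo. On contraction properties
of Markov kernels. \emph{Probab. Theory Related Fields} 126 (2003).

\bibitem{dgw} H.~Djellout, A.~Guillin and L.~Wu. Transportation
cost-information inequalities and applications to random dynamical systems and
diffusions. \emph{Ann. Probab.} 32 (2004).

\bibitem{grs} N.~Gozlan, C.~Roberto and P.-M.~Samson. From dimension free
concentration to Poincar\'e inequality. arXiv:1305.4331.

\bibitem{jn} F.~John and L.~Nirenberg. On functions of bounded mean
oscillation. \emph{Comm. Pure Appl. Math.} 14 (1961).

\bibitem{kont} L.~Kontorovich. Metric and mixing sufficient conditions for
concentration of measure. arXiv:math/0610427.

\bibitem{krag} A.~Kontorovich and M.~Raginsky. Concentration of measure
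without independence: a unified approach via the martingale method.
arXiv:1602.00721.

\bibitem{kr} L.~Kontorovich and K.~Ramanan. Concentration inequalities for
dependent random variables via the martingale method.
\emph{Ann. Probab.} 36 (2008).

\bibitem{marton} K.~Marton. Bounding $\bar d$-distance by informational
divergence: a method to prove measure concentration.
\emph{Ann. Probab.} 24 (1996).

\bibitem{mcd} C.~McDiarmid. On the method of bounded differences. In
\emph{Surveys in Combinatorics}, Cambridge University Press, 1989.

\bibitem{mos} E.~Mossel, K.~Oleszkiewicz and A.~Sen. On reverse
hypercontractivity. \emph{Geom. Funct. Anal.} 23 (2013).

\bibitem{paulin} D.~Paulin. Concentration inequalities for Markov chains by
Marton couplings and spectral methods. \emph{Electron. J. Probab.} 20 (2015).

\bibitem{samson} P.-M.~Samson. Concentration of measure inequalities for
Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.} 28 (2000).

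\bibitem{ss} F.~M.~Schneider and S.~Solecki. Concentration of measure,
classification of submeasures, and dynamics of $L_0$. arXiv:1907.12686.

\bibitem{stromberg} J.-O.~Str\"omberg. Bounded mean oscillation with Orlicz
norms and duality of Hardy spaces. \emph{Indiana Univ. Math. J.} 28 (1979).

\bibitem{tal} M.~Talagrand. Concentration of measure and isoperimetric
inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81 (1995).

\bibitem{yu} B.~Yu. Rates of convergence for empirical processes of stationary
mixing sequences. \emph{Ann. Probab.} 22 (1994).
\end{thebibliography}

\end{document}
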